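\documentclass[a4paper,12pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{Singular minimizers of double well functions\\ with general elastic moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

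\begin{document}
\maketitle

\begin{abstract}
We study the regularity of minimizers for the double well function $f(X):=\|X-X_1\|^2\|X-X_2\|^2$ and for the power $\|X\|^p$, where $\|\cdot\|$ is induced by an arbitrary inner product on $\R^{m\times n}$. Let $n\ge3$, $1<p<\infty$, $p\ne2$, and $\gamma_*:=(n-1-\min\{p,\frac p{p-1}\})/p$. For every $0<\gamma<\gamma_*$ we construct a large $m$ and an inner product for which $\int\|\nabla u\|^p$ has a minimizer whose gradient blows up like $|x|^{-\gamma}$. Thus Uhlenbeck's regularity theorem does not extend from the Frobenius norm to general inner products, for any $p\neq 2$, even in dimension three. No rate larger than $\gamma_*$ can occur. As an application, we obtain an inner product for which the double well functional, for every pair of wells, has a Dirichlet problem with smooth data whose unique minimizer is not Lipschitz. This includes polyconvex double wells. For $n=3$, the gradients of double well minimizers are locally in $L^r$ for all $r<18$, and for each $r>18$ this fails for some $m$ and some inner product.
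\end{abstract}

\section{Introduction}

Once a variational problem is known to have a unique solution, the next question is whether this solution is regular. We consider this question for integral functionals
\[
I(y):=\int_\Omega f(\nabla y(x))\,dx,
\]
where $\Omega\subset\R^n$ is open, $y:\Omega\to\R^m$, and $f$ is the double well function
\begin{equation}\label{function}
f(X):=\|X-X_1\|^2\,\|X-X_2\|^2,\qquad \|X\|^2:=\bC X\cdot X .
\end{equation}
The matrices $X_1,X_2\in\R^{m\times n}$ describe two phases of a material. The tensor of elastic moduli $\bC$ is a constant, symmetric, positive definite linear map on $\R^{m\times n}$. We call any such $\|\cdot\|$ a Euclidean norm.

For the Frobenius norm and $m=n$, Henrion and Kru\v z\'ik \cite{HK} characterized the pairs of wells for which $f$ is polyconvex in the sense of Ball \cite{Ball}, see also \cite{FHKMW}. They showed that $f$ then differs from a strictly convex function by a null Lagrangean, so that each Dirichlet problem has exactly one minimizer. Regularity in this setting rests on the theorem of Uhlenbeck \cite{Uhlenbeck}, extended to $p<2$ in \cite{AF}: minimizers of $\int|\nabla u|^p$ are of class $C^1$ in all dimensions. It leads to local Lipschitz bounds for integrands which behave like $|X|^p$ at infinity, see \cite{CE,GM}.

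General convex integrands admit singular minimizers. The first example is due to Ne\v cas \cite{Necas}. \v Sver\'ak and Yan \cite{SY1,SY2} found non-Lipschitz minimizers for $n=3$ and unbounded ones for $n=5$, and Mooney and Savin \cite{MS} found a singular minimizer for $n=3$, $m=2$. None of these integrands is a function of a single quadratic form. For $(\bC X\cdot X)^{p/2}$ and its relatives in elasticity there is a partial regularity theory, see \cite{CFI,CG}, and difference quotients give $\nabla u\in L^{np/(n-2)}_{\rm loc}$. Everywhere regularity for systems of elasticity type with $n\ge3$ and $p\ne2$ is described as a major open problem in \cite{CFI}.

In this paper, we show that dependence on a single quadratic form does not imply regularity, and we find how singular a minimizer can be. Throughout, $n\ge3$, $1<p<\infty$, $p\neq2$, and
\begin{equation}\label{gamma}
p':=\frac p{p-1},\qquad q:=\min\{p,p'\},\qquad \gamma_*:=\frac{n-1-q}{p}>0 .
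\end{equation}
Our main result is that for every $0\le\gamma<\gamma_*$ there are an integer $m$ and a Euclidean norm for which $\int\|\nabla u\|^p$ has a minimizer that is not $C^1$ and whose gradient is comparable to $|x|^{-\gamma}$. The integer $m$ is large and not explicit, and both $m$ and the norm depend on $n,p,\gamma$. We do not decide $C^1$ regularity for the symmetric gradient, or for \eqref{function} with the Frobenius norm.

As in \cite{Necas,SY1,SY2}, our maps are built from spherical harmonics, and as in \cite{Frehse} they spiral in the variable $\log|x|$. The new mechanism is the following. The gradient of a map of spherical degree $k$ has components of degrees $k-1$ and $k+1$. The Frobenius norm keeps different values of $k$ apart, but a general Euclidean norm can couple them into a long chain. For fast oscillations in $\log|x|$, this chain acts as a derivative of order $b=n-p\gamma$. The energy identity excludes singular solutions as long as this derivative is accretive in $L^p$. Accretivity fails for $b>1+q$, and we turn this failure into an exact solution.

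The sections are arranged as follows. In Section \ref{sec:profile} we solve a finite system of equations for a periodic profile. In Section \ref{sec:reduced} we use it to solve a reduced system in one variable. Section \ref{sec:main} contains the main result. In Section \ref{sec:optimal} we show that the construction is optimal: for every Euclidean norm, $\nabla u\in L^r_{\rm loc}$ for all $r<n/\gamma_*$. The endpoint $r=n/\gamma_*$ is left open. In Section \ref{sec:well} we apply both results to the double well function with arbitrary wells.

We write $X\cdot Y$ and $|X|$ for the standard real inner product and norm, which for matrices are those of Frobenius. Hermitian products $\langle\cdot,\cdot\rangle$ are linear in the first argument, and derivatives of maps between complex spaces are real derivatives. In any Hilbert space we put $J(E):=|E|^{p-2}E$. The stress of a matrix is $S(X):=\|X\|^{p-2}\bC X$. We denote by $B_R$ the ball of radius $R$ centered at $0$, and $\T:=\R/2\pi\Z$. Fourier coefficients on $\T$ are written $\hat\phi(j)$, and $|\partial|^b$ is the Fourier multiplier with symbol $|\xi|^b$, on $\T$ or on $\R$.

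\section{A periodic profile}\label{sec:profile}

In this section $1<p<2$ and $b>1+p$. We first show that $|\partial|^b$ is not accretive in $L^p$. For differential operators of order larger than two this phenomenon was found by Langer and Maz'ya \cite{LM}, see also \cite{LS} for fractional powers.

\begin{lemma}\label{negative}
There is a trigonometric polynomial $F:\T\to\R^2$, vanishing exactly at $\tau=0$, such that
\[
\int_\T|F|^{p-2}\,d\tau=+\infty,\qquad \int_\T J(F)\cdot|\partial|^bF\,d\tau<0 .
\]
\end{lemma}

\begin{proof}
The function $J(x)$ on $\R$ is not a polynomial, so its Fourier transform is not supported at $0$. Hence $\int_\R J(x)\,|\partial|^b\chi\,dx\ne0$ for some real Schwartz function $\chi$. Since $b>2$, we have $\big||\partial|^b\chi(x)\big|\le C_\chi(1+|x|)^{-2}$, where $C_\chi$ is a Schwartz seminorm of $\chi$. As $p<2$, we may assume by density that $\chi\in C_c^\infty(\R)$. After multiplying $\chi$ by a small number of suitable sign,
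\begin{equation}\label{chi}
\int_\R J(x+\chi(x))\,|\partial|^b\chi(x)\,dx<0 .
\end{equation}
Let $\phi_0\in C^\infty(\T)$ vanish near $0$ and equal $\tau-\pi$ near $\pi$. Let $\phi_\eps$ be the sum of $\phi_0$ and the periodization of $\eps\chi((\tau-\pi)/\eps)$. Then
\[
\int_\T J(\phi_\eps)\,|\partial|^b\phi_\eps\,d\tau=O(1)+\eps^{1+p-b}\int_\R J\Big(\frac{\phi_\eps(\pi+\eps x)}{\eps}\Big)|\partial|^b\chi(x)\,dx .
\]
The argument of $J$ is bounded by $C(1+|x|)$ and tends to $x+\chi(x)$. By \eqref{chi} and dominated convergence, the right-hand side tends to $-\infty$. Fix a small $\eps$ for which it is negative, and an integer $k$ with $2k(2-p)\ge1$. Since $\phi_\eps$ vanishes near $0$, we can write $\phi_\eps=(1-\cos\tau)^k\psi$ with $\psi$ smooth. Take $F:=(1-\cos\tau)^k(\tilde\psi,\delta)$, where $\tilde\psi$ is a long partial Fourier sum of $\psi$ and $\delta>0$ is small.
\end{proof}

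Let $\Lambda\subset\Z$ be finite, $0<\alpha<\frac12$ and $0<\kappa_0<\kappa_1$. Put $\xi_j:=j+\alpha$ for $j\in\Z$. A \emph{profile} is a pair $P=(P_0,P_1)$ of trigonometric polynomials $\T\to\C^\Lambda$ with frequencies in $\Lambda$ such that, for $s=0,1$, the vectors $\hat P_s(k)$, $k\in\Lambda$, are linearly independent. In particular $P_s$ never vanishes. We define $a:=(|P_0|^2+|P_1|^2)^{(p-2)/2}$ and $\Psi(P)\in\C^\Lambda$ by
\[
\Psi_k(P):=\sum_{s=0}^1\Big(1+\frac{\kappa_s^2}{\xi_k^2}\Big)^{b/2}\big\langle\widehat{aP_s}(k),\hat P_s(k)\big\rangle .
\]

\begin{lemma}\label{profile}
One can choose $\Lambda$, a rational $\alpha$, transcendental $\kappa_0,\kappa_1$ and a profile $P^*$ such that $\Psi(P^*)=0$ and $D\Psi(P^*)$ is onto $\C^\Lambda$.
\end{lemma}

\begin{proof}
Let $\Lambda$ contain $-1,0,1$ and the frequencies of $F$ from Lemma \ref{negative}. For a positive definite Hermitian matrix $K$ indexed by $\Lambda$, put
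\[
a_K(\tau):=\Big(\sum_{j,k}K_{jk}e^{\ii(j-k)\tau}\Big)^{(p-2)/2},\qquad T[K]_{kj}:=\hat a_K(k-j).
\]
The matrix $T[K]$ is Hermitian. For positive definite $K,H$ and real $\alpha,\kappa_0,\delta$, let
\[
\Theta_k:=(\xi_k^2+\kappa_0^2)^{b/2}(TK)_{kk}+(1+\delta^2\xi_k^2)^{b/2}(TH)_{kk},\qquad T:=T[K+|\delta|^bH].
\]
This is a $C^1$ function of all its arguments. If $\delta=1/\kappa_1$ and the Gram matrices $(\langle\hat P_s(j),\hat P_s(k)\rangle)_{j,k}$ of a profile are $K$ and $\delta^bH$, then $\Theta_k=|\xi_k|^b\Psi_k(P)$. The map from bases to Gram matrices is a submersion onto the positive definite matrices. By the implicit function theorem, it therefore suffices to find, for $\alpha=\kappa_0=\delta=0$, a zero $(K,H)$ of
\begin{equation}\label{theta}
\Theta_k=|k|^b(T[K]K)_{kk}+(T[K]H)_{kk},\qquad k\in\Lambda,
\end{equation}
at which the derivative in $(K,H)$ is onto. Indeed, such a zero persists for all small $\alpha,\kappa_0,\delta$.

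Take $K_{jk}:=\langle\hat F(j),\hat F(k)\rangle+\eps\delta_{jk}$, so that $a_K=(|F|^2+\eps|\Lambda|)^{(p-2)/2}$, and put
\[
\mu_k^\eps:=-|k|^b(T[K]K)_{kk}=-|k|^b\big(\langle\widehat{a_KF}(k),\hat F(k)\rangle+\eps\,\hat a_K(0)\big).
\]
Since $F$ is real, $\mu^\eps$ belongs to the real hyperplane $\mathcal E:=\{\mu\in\C^\Lambda:\sum_k\mu_k\in\R\}$. As $\eps\to0$, we have $a_KF\to J(F)$ and $\eps a_K\to0$ uniformly. Thus $\mu^\eps\to\mu^0$, and $\sum_k\mu^0_k>0$ by Lemma \ref{negative}. The same lemma shows that $a_K/\int_\T a_K$ converges to the Dirac mass at $0$. Hence $T[K]/\hat a_K(0)$ converges to the matrix $T_0$ whose entries are all equal to $1$.

For any $\mu\in\mathcal E$ with $\sum_k\mu_k>0$, the matrix
\[
H_{jk}:=\frac{\bar\mu_j\mu_k}{\sum_l\mu_l}+\delta_{jk}-\frac1{|\Lambda|}
\]
is positive definite and satisfies $\diag(T_0H)=\mu$. In particular $H\mapsto\diag(T_0H)$ maps the Hermitian matrices onto $\mathcal E$. The nearby maps $H\mapsto\diag(T[K]H)/\hat a_K(0)$ also take values in $\mathcal E$, because the trace of a product of two Hermitian matrices is real. For small $\eps$ they are therefore onto $\mathcal E$, and they take the value $\mu^\eps$ at a positive definite matrix. Dividing this matrix by $\hat a_K(0)$ gives a zero of \eqref{theta} at which the range of the derivative contains $\mathcal E$.

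To obtain the remaining direction, vary $K$ by the Hermitian matrix whose only non-zero entries are $\dot K_{0,1}=z$, $\dot K_{-1,0}=-z$ and their conjugate transposes. This leaves $a_K$ unchanged, and it changes $\sum_k\Theta_k$ by $2\ii\operatorname{Im}(\hat a_K(1)z)$. Since $\hat a_K(1)\ne0$ for small $\eps$, the derivative is onto.
\end{proof}

\section{A reduced system}\label{sec:reduced}

We return to a general $p\neq2$ and fix $0\le\gamma<\gamma_*$. Put
\[
\gamma':=(p-1)\gamma,\qquad b:=n-\gamma-\gamma'>1+q .
\]
Given $0<\alpha<\frac12$ and $\omega>0$, define for $l\ge0$ and $j\in\Z$
\begin{equation}\label{M}
M_l(j):=\prod_{\nu=1}^l r_\nu(-\gamma+\ii\omega\xi_j),\qquad r_\nu(z):=\frac{z+1-2\nu}{z+2\nu+n-1},
\end{equation}
and define $M'_l(j)$ in the same way with $\gamma'$ in place of $\gamma$. These numbers are finite and non-zero because $\xi_j\ne0$. They equal $1+O(1/|j|)$ as $|j|\to\infty$.

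A \emph{graded space} is a finite-dimensional complex Hilbert space with an orthogonal decomposition $\cX=\cX_0\oplus\dots\oplus\cX_L$, $L\ge2$. We let $M$ and $M'$ act on functions $\T\to\cX$ by multiplying the $j$-th Fourier coefficient of the $l$-th component by $M_l(j)$ and $M_l'(j)$. For a nowhere vanishing $E\in H^1(\T;\cX)$ and a complex subspace $V\subset\cX$, put
\[
\cF(E,V):=\Pi_{V^\perp}M^{-1}E+\Pi_V(M')^{-1}J(E)\in H^1(\T;\cX),
\]
where $\Pi$ denotes orthogonal projection. This is a smooth function of $E$ and of the point $V$ of the Grassmannian. It vanishes if and only if $M^{-1}E$ takes values in $V$ and $(M')^{-1}J(E)$ takes values in $V^\perp$. In Section \ref{sec:main} these two conditions will become compatibility and equilibrium.

\begin{lemma}\label{reduced}
There are a rational $\alpha$, a number $\omega$, a graded space $\cX$ and a zero $(E,V)$ of $\cF$ at which $D\cF$ is onto.
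\end{lemma}

\begin{proof}
Replacing $(p,\gamma,E,V)$ by $(p',\gamma',J(E),V^\perp)$ exchanges $M$ with $M'$ and $J$ with its inverse. It leaves $b$ and $\cF$ unchanged, and $E\mapsto J(E)$ is a diffeomorphism of the set of nowhere vanishing $H^1$ functions. We may therefore assume that $p<2$.

Take the data of Lemma \ref{profile}. For a large integer $N$, let $\omega:=N^3$ and
\[
I_s:=\{l_s,\dots,l_s+N-1\},\qquad l_s:=\lfloor\kappa_s\omega/2\rfloor\quad(s=0,1),\qquad L:=\max I_1 .
\]
Let $\cX_l:=\C^\Lambda$ for $l\in I_0\cup I_1$ and $\cX_l:=\{0\}$ otherwise, with the norm $|E|^2:=\frac1N\sum_l|E_l|^2$ on $\cX$. All constants below are independent of $N$, and limits are taken as $N\to\infty$.

\emph{Step 1: the multipliers.} With $Z:=2\nu+\ii\omega\xi_j$ we have
\[
r_\nu(-\gamma+\ii\omega\xi_j)=-\frac{\bar Z}{Z}\exp\Big(\frac{\gamma-1}{\bar Z}-\frac{n-1-\gamma}{Z}+O(|Z|^{-2})\Big),
\]
and similarly for $\gamma'$. Comparison with an integral gives, uniformly in $l\le L$ and $j\in\Z$,
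\[
\sum_{\nu=1}^l\operatorname{Re}\frac1Z=\frac14\lambda_l(j)+O\Big(\frac1{\omega\xi_j^2}\Big),\qquad \lambda_l(j):=\log\Big(1+\frac{4l^2}{\omega^2\xi_j^2}\Big).
\]
Setting $W_l(j):=1/\big(M'_l(j)\overline{M_l(j)}\big)$, we obtain
\begin{equation}\label{asymptotics}
|M_l(j)|=\exp\Big(-\frac{n-2\gamma}4\lambda_l(j)+O\Big(\frac1{\omega\xi_j^2}\Big)\Big),\qquad
W_l(j)=\exp\Big(\frac b2\lambda_l(j)+O\Big(\frac1{\omega\xi_j^2}\Big)\Big).
\end{equation}
In particular $C^{-1}\le|M_l(j)|\le C$ and $|W_l(j)-1|\le C/\xi_j^2$. For fixed $j$ and uniformly in $l\in I_s$, the modulus $|M_l(j)|$ has a positive limit and $W_l(j)\to(1+\kappa_s^2/\xi_j^2)^{b/2}$.

Put $m_l(j,k):=M_l(j)/M_l(k)$. We claim that for fixed integers $j,k,j',k'$,
\begin{equation}\label{average}
\frac1N\sum_{l\in I_s}m_l(j,k)\,\overline{m_l(j',k')}\to0,\quad\text{unless $(j,k)=(j',k')$ or $(j,j')=(k,k')$.}
\end{equation}
For $\nu\in I_s$ we have $r_\nu(-\gamma+\ii\omega\xi_j)=\zeta_j+O(N^{-2})$, where $\zeta_j:=(\ii\xi_j-\kappa_s)/(\ii\xi_j+\kappa_s)$ has modulus one. So the summand in \eqref{average} equals $c_N\varrho^{\,l-l_s}+O(1/N)$, with $c_N$ bounded and $\varrho:=\zeta_j\zeta_{k'}/(\zeta_k\zeta_{j'})$. The average tends to zero unless $\varrho=1$. Since $\kappa_s$ is transcendental and $\alpha$ is rational, $\varrho=1$ means that $\zeta_j\zeta_{k'}=\zeta_k\zeta_{j'}$ as rational functions of $\kappa_s$. In these products no zero cancels a pole, because $2\alpha\notin\Z$. Comparing zeros, the unordered pairs $\{j,k'\}$ and $\{k,j'\}$ coincide. This proves \eqref{average}. By \eqref{asymptotics}, it remains true with a factor $W_l(j')$ in the summand.

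\emph{Step 2: an approximate solution.} For $P$ near $P^*$, define $G_P:\C^\Lambda\to\cX$ by
\[
(G_Pc)_l:=\sum_{k\in\Lambda}\frac{c_k}{M_l(k)}\hat P_s(k),\qquad l\in I_s .
\]
Let $V_P$ be its range and $\cA_P:=MG_P$. By \eqref{asymptotics} and the linear independence of the $\hat P_s(k)$, the operator $\cA_P$ is bounded above and below on $L^2$ and on $H^1$, uniformly in $N$. For $\phi$ near $\phi^0:=(e^{\ii k\tau})_{k\in\Lambda}$ in $H:=H^1(\T;\C^\Lambda)$, put
\[
\Phi_N(\phi,P):=G_P^*(M')^{-1}J(\cA_P\phi)=\cA_P^*\,W J(\cA_P\phi)\in H,
\]
where adjoints are taken in $L^2$ and $W$ is the multiplier with symbol $W_l(j)$. Then
\begin{equation}\label{FPhi}
\cF(\cA_P\phi,V_P)=G_P(G_P^*G_P)^{-1}\Phi_N(\phi,P).
\end{equation}
For $l\in I_s$, the $l$-th components of $\cA_P\phi^0$ and $J(\cA_P\phi^0)$ are $P_s$ and $aP_s$. Hence the $j$-th Fourier coefficient of the $k$-th component of $\Phi_N(\phi^0,P)$ is
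\[
\sum_{s=0}^1\Big(\frac1N\sum_{l\in I_s}W_l(j)\overline{m_l(j,k)}\Big)\big\langle\widehat{aP_s}(j),\hat P_s(k)\big\rangle .
\]
By Step 1 it tends to $0$ if $j\ne k$, and to $\Psi_k(P)$ if $j=k$. The averages are bounded and independent of $P$, and $aP_s$ is smooth in $(\tau,P)$. Writing $\mathcal Ic:=(c_ke^{\ii k\tau})_{k\in\Lambda}$, we get by dominated convergence
\begin{equation}\label{approximate}
\Phi_N(\phi^0,P^*)\to0,\qquad D_P\Phi_N(\phi^0,P^*)\to\mathcal I\,D\Psi(P^*)\qquad\text{in }H .
\end{equation}

\emph{Step 3: the linearization.} Let $\cA:=\cA_{P^*}$, $E^0:=\cA\phi^0$ and
\[
\cL_N:=D_\phi\Phi_N(\phi^0,P^*)=\cA^*W\,DJ(E^0)\,\cA,\qquad DJ(E^0)\eta=a\eta+(p-2)a\frac{\operatorname{Re}\langle\eta,E^0\rangle}{|E^0|^2}E^0 .
\]
The map $DJ(E^0(\tau))$ is uniformly positive definite, and it is uniformly bounded together with its derivative in $\tau$. Moreover, $(W-1)\partial_\tau$ is uniformly bounded on $L^2$. Thus $\cL_N$ is uniformly bounded on $L^2$ and on $H$, and
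\begin{equation}\label{garding}
\operatorname{Re}\langle\cL_N\psi,\psi\rangle_{H}\ge c\|\psi\|_{H}^2-C\|\psi\|^2_{L^2}.
\end{equation}
In particular $\cL_N$ is a Fredholm operator of index zero on $H$.

Let $H_0:=\{\psi\in H:\hat\psi_k(k)=0\text{ for all }k\in\Lambda\}$, a complement of the range of $\mathcal I$. Consider $\psi\in H_0$ with a single non-zero coefficient $\hat\psi_k(j)=z$, where $j\ne k$. Then $(\cA\psi)_l=z\,m_l(j,k)\hat P^*_s(k)e^{\ii j\tau}$, and $\langle\cA\psi,E^0\rangle\to0$ uniformly by \eqref{average}. Hence the $j'$-th coefficient of the $k'$-th component of $\cL_N\psi$ is
\[
z\,\hat a(j'-j)\sum_{s=0}^1\big\langle\hat P^*_s(k),\hat P^*_s(k')\big\rangle\,\frac1N\sum_{l\in I_s}W_l(j')\,m_l(j,k)\overline{m_l(j',k')}+o(1).
\]
This tends to zero if $(j',k')\ne(j,k)$, and to a positive multiple of $z$ otherwise. So on $H_0$ the operators $\cL_N$ converge, weakly in $L^2$, to an injective diagonal operator $\cL_\infty$ whose range is orthogonal to that of $\mathcal I$.

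Choose a real space $\mathcal P$ of variations of $P$ which $D\Psi(P^*)$ maps isomorphically onto $\C^\Lambda$. The restriction $\mathcal T_N:H_0\times\mathcal P\to H$ of $D\Phi_N(\phi^0,P^*)$ has index zero, since $\dim\mathcal P$ is the codimension of $H_0$. Suppose that $\mathcal T_N(\psi_N,\dot P_N)\to0$ for unit vectors $(\psi_N,\dot P_N)$ along a subsequence. We may assume that $\psi_N\to\psi\in H_0$ in $L^2$ and $\dot P_N\to\dot P$. Then $\cL_\infty\psi+\mathcal I\,D\Psi(P^*)\dot P=0$, so $\psi=0$ and $\dot P=0$. Now \eqref{garding} gives $\psi_N\to0$ in $H$, a contradiction. Hence $\mathcal T_N$ is invertible for large $N$, with uniformly bounded inverse.

\emph{Step 4: conclusion.} The bounds on the derivatives of $J$ away from $0$ and the constant in the embedding $H^1(\T;\cX)\subset C(\T;\cX)$ do not depend on $\dim\cX$. So the second derivatives of $\Phi_N$ are uniformly bounded on a fixed neighborhood of $(\phi^0,P^*)$. By \eqref{approximate}, Step 3 and the inverse function theorem, for large $N$ the map $\Phi_N$ has a zero $(\phi,P)$ at which its derivative is onto.

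Put $E:=\cA_P\phi$ and $V:=V_P$. By \eqref{FPhi}, $\cF(E,V)=0$ and the range of $D\cF(E,V)$ contains all functions with values in $V$. If $\eta$ has values in $V^\perp$, the variation $M\eta$ of $E$ is mapped to $\eta$ plus a function with values in $V$. Thus $D\cF(E,V)$ is onto.
\end{proof}

\section{Singular minimizers}\label{sec:main}

\begin{theorem}\label{main}
Let $n\ge3$, $1<p<\infty$, $p\ne2$ and $0\le\gamma<\gamma_*$. There are an integer $m$, a Euclidean norm on $\R^{m\times n}$ and an even map $u\in W^{1,p}_{\rm loc}(\R^n;\R^m)$, smooth outside the origin, such that $\dv S(\nabla u)=0$ in $\R^n$ and
\begin{equation}\label{blowup}
c|x|^{-\gamma}\le\|\nabla u(x)\|\le C|x|^{-\gamma},\qquad u(\lambda x)=\lambda^{1-\gamma}u(x)\qquad(x\neq0)
\end{equation}
for some $c,C>0$ and some $\lambda>1$. On every ball, $u$ is the unique minimizer of $\int\|\nabla u\|^p\,dx$ for its own boundary values. It is not $C^1$ at the origin.
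\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a chain.} Take the data of Lemma \ref{reduced}, and write $V$ as the range of an injective linear map $G=(G_0,\dots,G_L):\C^d\to\cX$. Let $\cY:=\bigoplus_{l=0}^L\cY_l$, where $\cY_0=\cY_L:=\C^d$ and $\cY_l:=\C^d\times\C^d$ for $0<l<L$. Consider the subspace
\[
\mathcal C:=\big\{\big(x_1;(x_1,x_2);\dots;(x_{L-1},x_L);x_L\big):\ x_1,\dots,x_L\in\C^d\big\}\subset\cY .
\]
Enlarge $\cX$ to the graded space with components $\tilde\cX_l:=\cX_l\oplus\C^d\oplus\mathcal Z_l$, where $\mathcal Z_l:=\C^d$ for $0<l<L$ and $\mathcal Z_0=\mathcal Z_L:=\{0\}$. For $\eps>0$ define injective maps $\Gamma_l:\cY_l\to\tilde\cX_l$ by
\[
\Gamma_l(x,x'):=\Big(G_lx,\ \eps x,\ \frac{x'-x}{\eps}\Big)\quad(0<l<L),\qquad \Gamma_lx:=(G_lx,\eps x)\quad(l=0,L).
\]
Put $\Gamma:=\bigoplus_l\Gamma_l$ and $\tilde V(\eps,G):=\Gamma\mathcal C$. Parametrizing this subspace by $x_1$ and $z_l:=(x_{l+1}-x_l)/\eps$, we see that it extends smoothly to $\eps=0$, with
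\[
\tilde V(0,G)=G\C^d\oplus\{0\}\oplus\textstyle\bigoplus_l\mathcal Z_l .
\]
The map $(\tilde E,G)\mapsto\cF(\tilde E,\tilde V(0,G))$ vanishes at $\tilde E=(E,0,0)$. Its derivative there is the direct sum of the surjective derivative from Lemma \ref{reduced} and of the invertible operators $M^{-1}$ and $\eta\mapsto(M')^{-1}(|E|^{p-2}\eta)$. By the implicit function theorem, there are $\eps>0$, a nearby $G$ and a nowhere vanishing $\tilde E\in H^1$ such that
\begin{equation}\label{chain}
M^{-1}\tilde E\in\Gamma\mathcal C,\qquad (M')^{-1}J(\tilde E)\perp\Gamma\mathcal C\qquad\text{on }\T .
\end{equation}

The function $\tilde E$ is smooth. Indeed, if $\tilde E\in H^k$, then $\Pi_{\tilde V^\perp}\tilde E+\Pi_{\tilde V}J(\tilde E)\in H^{k+1}$, because $M^{-1}-1$ and $(M')^{-1}-1$ gain one derivative. The map $\Pi_{\tilde V^\perp}+\Pi_{\tilde V}J$ is a local diffeomorphism away from $0$, since $DJ$ is positive definite. Hence $\tilde E\in H^{k+1}$.

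The multipliers act by scalars on each component, so they commute with $\Gamma$ and $\Gamma^*$. Thus $\tilde E$ takes values in the range of $\Gamma$, and we can define $e,\sigma:\R\to\cY$ by
\[
\Gamma e(t):=\exp\big((-\gamma+\ii\alpha\omega)t\big)\tilde E(\omega t),\qquad
\sigma(t):=\Gamma^*J(\Gamma e(t))=\exp\big((-\gamma'+\ii\alpha\omega)t\big)\Gamma^*J(\tilde E(\omega t)).
\]
Write the $\cY_l$-component of $e$ as $(e_l^+,e_{l+1}^-)$, omitting $e_0^+$ and $e_{L+1}^-$, and do the same for $\sigma$. Since $M_l/M_{l-1}=r_l$, conditions \eqref{chain} say that, on each exponential mode, $e_l^+=r_l(\partial_t)e_l^-$ and $\sigma_l^+=-r_l(\partial_t)\sigma_l^-$ for $1\le l\le L$. With $k=2l$ and $h_l:=(e_l^--e_l^+)/(2k+n-2)$, this reads
\begin{gather}
e_l^-=(\partial_t+k+n-1)h_l,\qquad e_l^+=(\partial_t+1-k)h_l,\label{compatibility}\\
(\partial_t+1-k)\sigma_l^-+(\partial_t+k+n-1)\sigma_l^+=0.\label{equilibrium}
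\end{gather}

\emph{Step 2: the norm.} Write $x=r\theta$ with $r=|x|$, and let $\nabla_\theta$ be the gradient on the unit sphere $\mathbb S^{n-1}$. Let $Y_k:\mathbb S^{n-1}\to\R^{n_k}$ list an orthonormal basis of real spherical harmonics of degree $k$, multiplied by a constant so that $|Y_k|\equiv1$. Then $|\nabla_\theta Y_k|^2\equiv k(k+n-2)$. The maps $Y_k$ are equivariant for irreducible, pairwise inequivalent orthogonal representations of $\mathrm O(n)$. For $k\ge1$ put
\[
U_k^-:=\frac{k\,Y_k\otimes\theta+\nabla_\theta Y_k}{2k+n-2},\qquad U_k^+:=\frac{(k+n-2)\,Y_k\otimes\theta-\nabla_\theta Y_k}{2k+n-2}.
\]
Up to constant factors, these are the gradients of the harmonic maps $r^kY_k$ and $r^{2-n-k}Y_k$ at $r=1$. Their entries are therefore spherical harmonics of degrees $k-1$ and $k+1$, and $U_k^\pm=\iota_k^\pm Y_{k\pm1}$ for unique linear maps $\iota_k^\pm:\R^{n_{k\pm1}}\to\R^{n_k\times n}$. These maps are equivariant. By Schur's lemma their ranges are orthogonal and $(\iota_k^\pm)^*\iota_k^\pm=|U_k^\pm|^2\,\mathrm{Id}$. We also have
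\begin{equation}\label{dual}
\frac{U_k^-}{|U_k^-|^2}=Y_k\otimes\theta+\frac{\nabla_\theta Y_k}{k},\qquad
\frac{U_k^+}{|U_k^+|^2}=Y_k\otimes\theta-\frac{\nabla_\theta Y_k}{k+n-2}.
\end{equation}

From now on we regard complex spaces as real ones, and we set $\R^m:=\bigoplus_{l=1}^L\C^d\otimes\R^{n_{2l}}$. Every $X\in\R^{m\times n}$ has a unique decomposition
\[
X=\sum_{l=1}^L\sum_\pm(\mathrm{Id}\otimes\iota^\pm_{2l})X_l^\pm+X^\perp,\qquad X_l^\pm\in\C^d\otimes\R^{n_{2l\pm1}},
\]
with $X^\perp$ orthogonal to the ranges of all the maps $\mathrm{Id}\otimes\iota^\pm_{2l}$. The components $X_l^+$ and $X_{l+1}^-$ have the same degree $2l+1$, so together they form an element of $\cY_l\otimes\R^{n_{2l+1}}$. We define
\[
\|X\|^2:=\sum_{l=0}^L\big|(\Gamma_l\otimes\mathrm{Id})(X_l^+,X_{l+1}^-)\big|^2+|X^\perp|^2 .
\]
This is a Euclidean norm because each $\Gamma_l$ is injective.

\emph{Step 3: the map.} With $t=\log r$, let
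\[
u(x):=\big(r\,h_l(t)\otimes Y_{2l}(\theta)\big)_{l=1}^L .
\]
By \eqref{compatibility}, $\nabla u=\sum_{l,\pm}e_l^\pm\otimes U_{2l}^\pm$. In other words, $(\nabla u)_l^\pm=e_l^\pm\otimes Y_{2l\pm1}$ and $(\nabla u)^\perp=0$. Since $|Y_k|=1$,
\[
\|\nabla u\|=|\Gamma e(t)|=r^{-\gamma}|\tilde E(\omega t)| .
\]
This gives the bounds in \eqref{blowup}. The scaling identity holds because $\alpha$ is rational. For every matrix $X$, the definition of $\sigma$ gives $S(\nabla u)\cdot X=\sum_{l,\pm}(\sigma_l^\pm\otimes Y_{2l\pm1})\cdot X_l^\pm$, that is,
\[
S(\nabla u)=\sum_{l,\pm}\sigma_l^\pm\otimes\frac{U_{2l}^\pm}{|U_{2l}^\pm|^2}.
\]
For a scalar function $\beta(t)$ we have
\[
r\dv(\beta\,Y_k\otimes\theta)=(\beta'+(n-1)\beta)Y_k,\qquad r\dv(\beta\,\nabla_\theta Y_k)=-k(k+n-2)\beta\,Y_k .
\]
By \eqref{dual}, the $l$-th component of $r\dv S(\nabla u)$ is therefore the left-hand side of \eqref{equilibrium} tensored with $Y_{2l}$. So $\dv S(\nabla u)=0$ outside the origin.

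Since $p\gamma<n$, we have $u\in W^{1,p}_{\rm loc}$. Since $|S(\nabla u)|\le Cr^{-\gamma'}$ and $\gamma'<n-1$, a cutoff at the origin shows that the equation holds in all of $\R^n$. Minimality and uniqueness follow from strict convexity. Finally, $u$ is even, so $\nabla u$ is odd. Being bounded away from zero near the origin, it is not continuous there.
\end{proof}

\begin{remark}
For $\gamma=0$, the values of $\|\nabla u\|$ lie in a compact subset of $(0,\infty)$, and the integrand can be changed elsewhere. So $u$ is also a Lipschitz, non-$C^1$ minimizer for a smooth, uniformly convex integrand with bounded Hessian which depends only on $\|X\|$.
\end{remark}

\section{Optimality of the blow-up rate}\label{sec:optimal}

We now show that $\gamma_*$ cannot be replaced by a larger number in Theorem \ref{main}. The reason is that the condition $b>1+p$ in Lemma \ref{negative} is sharp. For orders $b\le2$, the next lemma is the classical fact underlying the Stroock--Varopoulos inequality.

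\begin{lemma}\label{contraction}
Let $2<b<1+q$ and $t>0$. For every Euclidean norm, the operator $Q_t:=\exp(-t\sum_{i=1}^n|\partial_i|^b)$ satisfies $\int\|Q_tX\|^p\le\int\|X\|^p$ for all $X\in L^p(\T^n;\R^{m\times n})$.
\end{lemma}

\begin{proof}
The function $\|X\|^p$ is an average of $p$-th powers of absolute values of linear forms. Together with Fubini's theorem and duality, this reduces the claim to scalar functions in $L^q(\T)$. Differentiating in $t$, it suffices to prove that $\int_\T|\phi|^{q-2}\phi\,|\partial|^b\phi\ge0$ for real trigonometric polynomials $\phi$.

Let $g$ be the convolution of $|s|^{q-2}s$ with a non-negative mollifier, and $w:=g'$. Then $w$ is a positive multiple of a mollified Riesz kernel of order $q-1$. Hence $|\partial|^{b-2}w$ is a positive multiple of a mollified Riesz kernel of order $q+1-b\in(0,1)$, and so
\begin{equation}\label{riesz}
\int_0^\infty\frac{2w(\nu)-w(\nu+k)-w(\nu-k)}{k^{b-1}}\,dk\ge0\qquad(\nu\in\R).
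\end{equation}
Write $\delta_h\phi:=\phi(\cdot+h)-\phi$. By Parseval's identity, with a constant $c_b>0$,
\begin{equation}\label{parseval}
\int_\T g(\phi)\,|\partial|^b\phi\,d\tau=c_b\int_0^\infty\int_\T\big(h^2w(\phi)\phi'^2-\delta_h(g\circ\phi)\,\delta_h\phi\big)\,d\tau\,\frac{dh}{h^{1+b}} .
\end{equation}
For $\mu<\lambda$, let $\ell_h(\mu,\lambda)$ be the measure of the set of $\tau\in\T$ for which $[\mu,\lambda]$ lies between $\phi(\tau)$ and $\phi(\tau+h)$. Then
\[
\int_\T\delta_h(g\circ\phi)\,\delta_h\phi\,d\tau=\iint_{\mu<\lambda}(w(\lambda)+w(\mu))\,\ell_h(\mu,\lambda)\,d\mu\,d\lambda .
\]
For such $\tau$, the interval $(\tau,\tau+h)$ contains a component $I$ of $\{\mu<\phi<\lambda\}$ on which $\phi$ runs from one level to the other. A given $I$ accounts for a set of measure at most $(h-|I|)_+$, and $\int_I|\phi'|\ge\lambda-\mu$. Summing over these components modulo $2\pi$,
\[
\ell_h(\mu,\lambda)\le\int_{\{\mu<\phi<\lambda\}}\Big(\frac{h|\phi'|}{\lambda-\mu}-1\Big)_+d\tau .
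\]
For fixed $\tau$, substitute $\lambda=\phi+ks$ and $\mu=\phi-ks'$, where $k:=h|\phi'|$. The weight $\rho(s,s'):=(\frac1{s+s'}-1)_+$ on $(0,\infty)^2$ is symmetric and has integral $\frac12$. So the inner integral in \eqref{parseval} is at least
\[
\int_\T k^2\iint\big(2w(\phi)-w(\phi+ks)-w(\phi-ks)\big)\rho(s,s')\,ds\,ds'\,d\tau .
\]
Since $w$ and $w''$ are bounded, we may integrate first against $h^{-1-b}\,dh$, and the result is non-negative by \eqref{riesz}. It remains to remove the mollification.
\end{proof}

The next proof compares a solution with a regularization of itself, in the spirit of Savar\'e \cite{Savare}.

\begin{theorem}\label{upper}
Let $n\ge3$, $1<p<\infty$, $p\ne2$ and $1\le r<n/\gamma_*$. For every $m$ and every Euclidean norm there is a constant $C$ such that each solution $u\in W^{1,p}(B_2;\R^m)$ of $\dv S(\nabla u)=0$ satisfies
\[
\|\nabla u\|_{L^r(B_1)}\le C\|\nabla u\|_{L^p(B_2)} .
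\]
\end{theorem}

\begin{proof}
We may assume that $u$ has mean zero and $\|\nabla u\|_{L^p(B_2)}=1$. All constants below are then independent of $u$. We regard $B_2$ as a subset of $\T^n$ and put $\sigma:=S(\nabla u)$. Take $\eta\ge0$, equal to $1$ on a given compact subset of $B_2$, with $\eta,\eta^{p-1}\in C_c^\infty(B_2)$. Let $X:=\eta\nabla u$, so that $S(X)=\eta^{p-1}\sigma$. If $T$ is convolution with a finite measure, then $\dv\sigma=0$ gives
\begin{equation}\label{localize}
\int S(X)\cdot TX=-\int(\sigma\nabla\eta^{p-1})\cdot T(\eta u)-\int\eta^{p-1}\sigma\cdot T(u\otimes\nabla\eta).
\end{equation}

Call $\beta\in[0,2]$ admissible if for every $\chi\in C_c^\infty(B_2)$
\[
\|\delta_h(\chi\nabla u)\|_{L^p}\le C_\chi|h|^{\beta/\max\{2,p\}},\qquad\|\delta_h(\chi\sigma)\|_{L^{p'}}\le C_\chi|h|^{\beta/\max\{2,p'\}} .
\]
The sum of the two exponents is $\vartheta\beta$, where $\vartheta:=\frac32-\frac1q>\frac12$. Let $\Delta_j$, $j\ge0$, be the Littlewood--Paley blocks. If $\beta$ is admissible, then $\|\Delta_i(\chi\sigma)\|_{L^{p'}}\|\Delta_j(\tilde\chi u)\|_{L^p}\le C2^{-j(1+\vartheta\beta)}$ for $|i-j|\le1$ and any cutoffs $\chi,\tilde\chi$. Summing over the blocks in \eqref{localize}, we find that
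\begin{equation}\label{gain}
\Big|\int S(X)\cdot TX\Big|\le C\eps
\end{equation}
whenever $\|T\Delta_jv\|_{L^p}\le\eps2^{js}\|\Delta_jv\|_{L^p}$ for all $j,v$ and some fixed $s<1+\vartheta\beta$.

First take $T:=\delta_{-h}\delta_h$, with $0<s\le2$, $s<1+\vartheta\beta$ and $\eps=C|h|^s$. This gives $\int\delta_hS(X)\cdot\delta_hX\le C|h|^s$. Recall that $(S(X)-S(Y))\cdot(X-Y)$ controls both
\[
(|X|+|Y|)^{p-2}|X-Y|^2\qquad\text{and}\qquad(|S(X)|+|S(Y)|)^{p'-2}|S(X)-S(Y)|^2 .
\]
With H\"older's inequality, it follows that $s$ is admissible. Now $0$ is admissible, and $1+\vartheta\beta-\beta\ge2\vartheta-1>0$ on $[0,2]$. After finitely many steps we find that $2$ is admissible.

Next let $2<b<1+q$. Since $1+q\le4-\frac2q=1+2\vartheta$, we can apply \eqref{gain} to $T:=1-Q_t$, with $s=b$ and $\eps=Ct$ by Bernstein's inequality. Together with Lemma \ref{contraction}, this yields
\[
\int\Big(\frac1p\|Q_tX\|^p-\frac1p\|X\|^p-S(X)\cdot(Q_tX-X)\Big)\le Ct .
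\]
The integrand is non-negative, and it is at least $c\|X\|^p$ where $\|X\|\ge2\|Q_tX\|$. For $t\le1$, the kernel of $Q_t$ is bounded by $C$ in $L^1$ and by $Ct^{-n/b}$ in $L^\infty$. So a bound for $X$ in $L^\rho$ implies $\|Q_tX\|_{L^\infty}\le Ct^{-n/(b\rho)}$. Choosing $t$ so that the last quantity equals $\lambda/2$, we get for large $\lambda$
\[
\int_{\{\|X\|>\lambda\}}\|X\|^p\le C\lambda^{-b\rho/n}.
\]
This bounds $X$ in $L^{\tilde\rho}$ for all $\tilde\rho<p+b\rho/n$. Starting from $\rho=p$, we reach any exponent below $np/(n-b)$ in finitely many steps. As $b\to1+q$, this number tends to $n/\gamma_*$.
\end{proof}

\section{Regularity of double well minimizers}\label{sec:well}

We now take $p=4$, so that $\gamma_*=(3n-7)/12$.

\begin{theorem}\label{well}
Let $n\ge3$ and let $f$ be the double well function \eqref{function}.
\begin{enumerate}
\item[(i)] For every $0<\gamma<(3n-7)/12$ there are an integer $m$ and a Euclidean norm with the following property. For all $X_1,X_2\in\R^{m\times n}$ there is $y\in W^{1,4}(B_1;\R^m)$, smooth on $\overline{B_1}\setminus\{0\}$, which is the unique minimizer of $I$ for its own boundary values and satisfies $c|x|^{-\gamma}\le\|\nabla y(x)\|\le C|x|^{-\gamma}$ for some $c,C>0$. If $\gamma>1$, then $y$ is unbounded.
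\item[(ii)] For every $m$, every Euclidean norm and all $X_1,X_2$, each solution $y\in W^{1,4}_{\rm loc}(\Omega;\R^m)$ of the Euler--Lagrange equation of $I$ satisfies $\nabla y\in L^r_{\rm loc}$ for all $r<12n/(3n-7)$.
\end{enumerate}
\end{theorem}

\begin{proof}
As in \cite{HK}, let $A:=\frac12(X_1-X_2)$, $X_0:=\frac12(X_1+X_2)$ and $Z:=X-X_0$. Then
\begin{equation}\label{g}
f(X)=g(Z):=(\|Z\|^2-\|A\|^2)^2+4\big(\|A\|^2\|Z\|^2-(\bC A\cdot Z)^2\big).
\end{equation}
For $z(x):=y(x)-X_0x$ the Euler--Lagrange equation reads
\begin{equation}\label{EL}
\dv\big(S(\nabla z)+\mathcal B\nabla z\big)=0,\qquad\mathcal BZ:=\|A\|^2\bC Z-2(\bC A\cdot Z)\bC A .
\end{equation}

\emph{Proof of (i).} Take the norm and the map $u$ from Theorem \ref{main}. We look for a solution $z=u+v$ of \eqref{EL} near the origin. In the variables $t=\log r$ and $\theta$, the matrix $U:=r^\gamma\nabla u$ is smooth, nowhere zero, and periodic in $t$ with period $t_*:=\log\lambda$. For $\mu\in\C$ put
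\[
\nabla_\mu\psi:=(\partial_t+\mu)\psi\otimes\theta+\nabla_\theta\psi,\qquad
\cL_\mu\psi:=r^{2+2\gamma-\mu}\dv\big(DS(\nabla u)\nabla(r^\mu\psi)\big).
\]
The operator $\cL_\mu$ is strongly elliptic on the cylinder $\R\times\mathbb S^{n-1}$ and has smooth periodic coefficients. It is polynomial in $\mu$, and its principal part does not depend on $\mu$. On the compact quotient $(\R/t_*\Z)\times\mathbb S^{n-1}$ it is Fredholm of index zero from $H^2$ to $L^2$. For $\mu_0:=1+\gamma-\frac n2<0$, integration by parts on the quotient gives
\[
-\int\cL_{\mu_0}\psi\cdot\bar\psi=\int DS(U)\nabla_{\mu_0}\psi\cdot\overline{\nabla_{\mu_0}\psi}\ge c\mu_0^2\int|\psi|^2 ,
\]
so $\cL_{\mu_0}$ is invertible there. By the analytic Fredholm theorem, the set of $\mu$ for which $\cL_\mu$ is not invertible on the quotient is closed and discrete. It is invariant under $\mu\mapsto\mu+2\pi\ii/t_*$, so its real parts form a discrete set. Choose $0<\delta<2\gamma$ such that $\mu:=1-\gamma+\delta$ is not one of them. The Floquet transform (see \cite{Kuchment}) decomposes $\cL_\mu$ on the cylinder into the invertible operators $\cL_{\mu+\ii s}$, $0\le s\le2\pi/t_*$, on the quotient. Hence $\cL_\mu:H^2\to L^2$ is invertible on the cylinder. By elliptic regularity, so is $\cL_\mu:H^{k+2}\to H^k$. We fix an integer $k>n/2$.

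For $v=r^\mu\psi$, equation \eqref{EL} becomes
\[
\cL_\mu\psi=-r^{1+3\gamma-\delta}\dv\big(r^{\delta-3\gamma}\mathcal N(\psi)\big),
\]
where, $S$ being a cubic polynomial,
\[
\mathcal N(\psi):=\tfrac12e^{\delta t}D^2S(U)[\nabla_\mu\psi,\nabla_\mu\psi]+e^{2\delta t}S(\nabla_\mu\psi)+e^{(2\gamma-\delta)t}\mathcal BU+e^{2\gamma t}\mathcal B\nabla_\mu\psi .
\]
The first order operator applied to $\mathcal N(\psi)$ has coefficients independent of $t$, and $H^{k+1}$ is an algebra. Multiply $\mathcal N(\psi)$ by $\chi(t-t_0)$, where $\chi$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. All four exponents in $\mathcal N$ are positive. So, as $t_0\to-\infty$, the modified right-hand side and its Lipschitz constant tend to zero, as a map from the unit ball of $H^{k+2}$ to $H^k$. The contraction principle gives a $C^2$ solution $z=u+v$ of \eqref{EL} for $0<r<e^{t_0}$, with
\[
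|v|\le Cr^{1-\gamma+\delta},\qquad|\nabla v|\le Cr^{-\gamma+\delta}.
\]
On a small ball $B_{2R}$, the norm $\|\nabla z\|$ is thus comparable to $r^{-\gamma}$ and exceeds $\|A\|+2\|X_0\|$. As in Theorem \ref{main}, the equation holds across the origin. If $\gamma>1$, then $z$ is unbounded by \eqref{blowup}.

Replacing $\|Z\|^2-\|A\|^2$ in \eqref{g} by its positive part gives a convex function below $g$. On $\{\|Z\|>\|A\|\}$ it coincides with $g$ and has a positive definite Hessian. So $z$ is smooth on $B_{2R}\setminus\{0\}$ by elliptic regularity, and
\[
g(Z)>g(\nabla z)+Dg(\nabla z)\cdot(Z-\nabla z)\qquad\text{for all }Z\ne\nabla z .
\]
Integrating this inequality and using \eqref{EL}, we see that $z$ is the unique minimizer of $\int_{B_R}g(\nabla z)$ for its boundary values. It remains to put $y(x):=X_0x+z(Rx)/R$.

\emph{Proof of (ii).} We use the following form of the lemma of Caffarelli and Peral \cite{CP}, see \cite[Thm.~3.2]{Shen}, in which $(\cdot)_B$ denotes the average over $B$. Let $1<s<s_0$, $0\le F\in L^1_{\rm loc}(\Omega)$ and $0\le G\in L^s_{\rm loc}(\Omega)$. Suppose that for each ball $B$ with $2B\Subset\Omega$ there are $F_1,F_2\ge0$ such that $F\le F_1+F_2$ on $B$ and
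\[
(F_1^{s_0})_B^{1/s_0}\le C(F)_{2B},\qquad(F_2)_B\le C(G)_{2B},
\]
with $C$ independent of $B$. Then $F\in L^s_{\rm loc}(\Omega)$.

Let $w$ minimize $\int_{2B}\|\nabla w\|^4$ with $w=z$ on the boundary of $2B$. Testing \eqref{EL} and the equation of $w$ with $z-w$, and using Young's inequality, we get
\[
\int_{2B}\|\nabla z-\nabla w\|^4\le C\int_{2B}\|\nabla z\|^{4/3}.
\]
Take $F:=\|\nabla z\|^4$, $G:=F^{1/3}$, $F_1:=8\|\nabla w\|^4$ and $F_2:=8\|\nabla z-\nabla w\|^4$. By Theorem \ref{upper}, rescaled to $2B$, and the minimality of $w$, the bound on $F_1$ holds whenever $4s_0<n/\gamma_*$. Hence $F\in L^\rho_{\rm loc}$ implies $F\in L^s_{\rm loc}$ for all $1<s\le3\rho$ with $4s<n/\gamma_*$. Since $n/\gamma_*\le18$, two steps starting from $\rho=1$ complete the proof.
\end{proof}

\begin{corollary}[A polyconvex example]
Let $n=3$ and $r>18$. There are $m$, a Euclidean norm and wells $X_1\ne X_2$ such that $f$ is the sum of a strictly convex function and a linear combination of second-order minors, while the unique minimizer of $I$ on $B_1$ for certain smooth boundary values does not belong to $W^{1,r}_{\rm loc}$.
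\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $p=4$ and $\gamma:=3/r<1/6$. Add three rows, so that $X=(X',X'')$ with $X'\in\R^{3\times3}$, and use the squared norm $|X'|^2+\|X''\|^2$. The map $(0,u)$ has all the properties listed in Theorem \ref{main}, so the proof of Theorem \ref{well}(i) applies to this norm. Take $X_1=-X_2:=(I_3,0)$, where $I_3$ is the identity matrix. With $X'_a$ the skew-symmetric part of $X'$, the computation in \cite[Section 3]{HK} gives
\[
f(X)=\|X\|^4+6\|X''\|^2+2|X'|^2+8|X'_a|^2+9-8\tr\cof X' . \qedhere
\]
\end{proof}

\begin{remark}
For $3\le n\le6$ we have $12n/(3n-7)>n$, so double well minimizers are locally H\"older continuous for every Euclidean norm. For $n\ge7$ one can take $\gamma>1$ in Theorem \ref{well}(i), so they can be unbounded.
\end{remark}

\end{document}
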